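\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\DMS}{\ensuremath{\mathtt{DMS}}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\gr}{\mathit{gr}}
\newcommand{\res}{\mathit{res}}
\newcommand{\plain}{\mathit{plain}}
\newcommand{\magic}{\mathit{magic}}
\newcommand{\Sure}{\mathit{Sure}}
\newcommand{\Poss}{\mathit{Poss}}
\newcommand{\derives}{\mathrel{:\!-}}
\newcommand{\naf}{\mathtt{not}\ }
\newcommand{\on}{\mathtt{on}}
\newcommand{\off}{\mathtt{off}}

\begin{document}
\pagestyle{plain}

\title{Dynamic Magic Sets Can Shorten and Lengthen\\ Resolution Refutations Exponentially}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Dynamic Magic Sets (\DMS) are a query optimization for Answer Set
Programming, which Alviano and Faber proved correct for super-consistent
programs. The rewriting can switch off rules during the search, and
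exponential speed-ups have been observed in experiments.

We ask how \DMS\ changes the amount of search that is unavoidable under
any heuristic. Our main measure is the length of a shortest resolution
refutation of the completion and loop formulas. We give one
super-consistent normal program, with a fixed information passing
strategy, and two families of databases of size $\Theta(n)$. On the
first, \DMS\ lowers this length from $2^{\Omega(n)}$ to $O(n)$. On the
second, it raises the length from $O(n)$ to $2^{\Omega(n)}$, although
every magic atom of the ground program is true in every answer set. Both
exponents are optimal up to a constant factor.

The databases are acyclic switching networks, and the two families are
reversals of each other. We prove that, when every switch occurs on an
arc leaving the start node, applying \DMS\ has the same cost as reversing
the network, up to an additive linear term. We also prove, for all normal
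programs and ground queries, that \DMS\ cannot reduce the size of an
optimal backtracking refutation if the solver branches only on original
atoms already known to be relevant.
\end{abstract}

\section{Introduction}\label{sec:intro}

In Answer Set Programming (ASP), a query is usually answered by grounding
a program and then searching among its answer sets. Magic Sets
\cite{bmsu} were devised for Datalog, where only the first phase exists.
They add predicates that describe which atoms matter for the query, and
use these predicates to guard the original rules.

With Dynamic Magic Sets (\DMS) \cite{afgl}, the guards may depend on
choices made by the solver, so the rewriting also affects the search.
Alviano and Faber \cite{af} proved that \DMS\ preserves the answers of
every super-consistent program. They measured exponential gains and
attributed them to rules being switched off after some choices. They also
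anticipated a trade-off with the larger ground program. In the
experiments of \cite{afgl}, the overhead was light when all or most of
the program was relevant.

A measured gain or loss may come from the heuristic of one solver, or it
may reflect a change in the difficulty of the instance. We therefore ask:
\emph{by how much can \DMS\ change the cost of the best possible search?}
We consider the cases in which the search must be exhaustive, namely
confirming a cautious query and rejecting a brave one. Following the
proof complexity approach to ASP \cite{gs,jo}, we model clause learning
by resolution and plain backtracking by search trees. To our knowledge,
\DMS\ has not been analyzed in these terms. Our contributions are the
following.

\begin{itemize}
\item
We show that pruning alone does not shorten optimal backtracking
refutations. This holds for every normal program, ground query and
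information passing strategy. If a search tree for the rewritten program
branches only on original atoms that already have a true magic atom, then
the same decisions refute the original program
(Theorem~\ref{thm:pruning}).

\item
We determine the effect of \DMS\ on a fixed reachability program with a
fixed strategy. Its inputs are acyclic switching networks. If every
switch occurs on an arc leaving the start node, the resolution cost after
rewriting equals the original cost on the reversed network, up to an
additive linear term (Theorem~\ref{thm:reversal}).

\item
For the same program and strategy, we construct inputs of size
$\Theta(n)$ on which \DMS\ takes the resolution cost from $2^{\Theta(n)}$
to $O(n)$, and inputs on which it does the opposite
(Theorem~\ref{thm:separation}). No arc of these inputs is redundant. In
the second family, the whole program is relevant in every answer set.
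\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:prelim} recalls \DMS\ and defines the cost measures.
Section~\ref{sec:pruning} analyzes dynamic pruning.
Section~\ref{sec:networks} proves the reversal and separation results.
Section~\ref{sec:conclusion} concludes and discusses related work.

\section{Preliminaries}\label{sec:prelim}

In this section, we describe the ground programs produced by \DMS\ and
two standard models of the search phase.

\subsection{Programs and Dynamic Magic Sets}

All programs are finite, function-free and normal. A rule $r$ has a head
atom $H(r)$ and a set $B(r)$ of body literals, whose positive atoms form
$B^+(r)$. In formulas and assignments, we identify $\naf a$ with
$\neg a$. A predicate defined only by facts is an EDB predicate, and the
others are IDB predicates. A \emph{query} $\Q$ is a ground IDB atom. It
is a \emph{brave} (resp.\ \emph{cautious}) consequence of a program if it
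belongs to some (resp.\ every) answer set. A program is
\emph{super-consistent} if it has an answer set whatever facts are added
to it.

Starting from the query, \DMS\ generates adorned IDB predicates
$p^\alpha$, where $\alpha$ marks each argument as bound or free. Each of
them has a \emph{magic predicate}. The magic atom
$\mathtt{magic}\_p^\alpha(\bar c)$ \emph{covers} the ground $p$-atoms that
have $\bar c$ in the bound positions. Atoms that are not magic are
\emph{ordinary}. The process is controlled by a \emph{sideways
information passing strategy} (SIPS). For each rule and head adornment,
the SIPS says how bindings are passed and gives a strict partial order on
the atoms of the rule. In this order, the head comes first and negated
atoms precede nothing.

The program $\DMS(\Q,\p)$ contains the EDB facts and the \emph{seed}, a
magic fact covering $\Q$. For each generated $p^\alpha$ and each rule
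defining $p$, let $m$ be the magic version of the adorned head. Then
$\DMS(\Q,\p)$ also contains:
\begin{itemize}
\item the \emph{modified rule}, obtained by adding $m$ to the body;
\item for each IDB atom $a$ in the body, a \emph{magic rule} deriving the
magic version of $a$ from $m$ and the body atoms that precede $a$.
\end{itemize}
In both cases we call $m$ the \emph{guard}. If $\p$ is super-consistent,
then $\p$ and $\DMS(\Q,\p)$ give the same brave and cautious answers to
$\Q$ \cite[Theorem~2]{af}.

Let $\gr(\p)$ be the instantiation of $\p$ with the EDB predicates
evaluated. That is, EDB facts and rules with a false EDB literal are
dropped, and the remaining EDB literals are erased. We instantiate
$\DMS(\Q,\p)$ with the constants and the EDB predicates of $\p$.

\begin{proposition}\label{prop:shape}
Let $G=\gr(\p)$ and $D=\gr(\DMS(\Q,\p))$.
\begin{enumerate}
\item The modified rules of $D$ are exactly the rules
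$r^m=(H(r)\derives m,B(r))$, where $r\in G$ and $m$ covers $H(r)$.
\item Let $\rho\in D$ have guard $m$. Its ordinary positive body atoms
can be listed as $a_1,\dots,a_k$ so that each $a_i$ is covered by the
head of a magic rule whose body is contained in
$\{m,a_1,\dots,a_{i-1}\}$. Each negated atom of $\rho$ is covered by the
head of a magic rule whose body is contained in $\{m,a_1,\dots,a_k\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Item 1 restates the construction. For item 2, list the atoms along a
linear extension of the SIPS order, keeping first occurrences.
Instantiate their magic rules by the substitution that produced $\rho$.
The bodies of these instances are contained in the body of $\rho$ before
EDB evaluation. When $\rho$ is itself a magic rule, this follows from
transitivity of the order. Hence the instances survive EDB evaluation.
\qed
\end{proof}

\subsection{Refutations and Search Trees}

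Let $\Pi$ be a ground program. The clause set $\Delta(\Pi)$ has a
variable for each atom of $\Pi$ or of the query, and a variable $\beta_r$
for each rule $r$. It consists of the \emph{rule clauses}
\[
\neg\beta_r\vee\ell\quad(\ell\in B(r)),\qquad
\beta_r\vee\bigvee_{\ell\in B(r)}\neg\ell,\qquad
\neg\beta_r\vee H(r),
\]
the \emph{support clause} $\neg a\vee\bigvee_{H(r)=a}\beta_r$ of each
atom $a$, and the \emph{loop clause}
\[
\neg a\vee\bigvee\{\beta_r\mid r\text{ is external for }X\}
\]
of each set $X$ of atoms and each $a\in X$. Here $r$ is \emph{external}
for $X$ if $H(r)\in X$ and $B^+(r)\cap X=\emptyset$. The models of
$\Delta(\Pi)$ correspond to the answer sets of $\Pi$ \cite{lz,lee}.
Conflict-driven ASP solvers learn by resolution from such clauses
\cite{gks}.\footnote{Solvers usually share one variable among rules with
the same body. This changes refutation lengths by a factor at most
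polynomial in the size of $\Pi$.}

An \emph{assumption} $\lambda$ is $\Q$ for brave reasoning and $\neg\Q$
for cautious reasoning. If no answer set satisfies $\lambda$, let
$\res(\Pi,\lambda)$ be the least number of clauses in a resolution
refutation of $\Delta(\Pi)\cup\{\lambda\}$. The \emph{width} of a
refutation is the size of its largest clause. We use the following
standard property of resolution.

\begin{proposition}\label{prop:subst}
Let $\sigma$ replace variables by literals or truth values. Suppose that
the image of each clause of $\Gamma$ is valid or contains a clause of
$\Gamma'$. Then each refutation of $\Gamma$ yields a refutation of
$\Gamma'$ that is no longer.
\end{proposition}

For solvers without learning, we use the usual propagation rules
\cite{sns,gs}. An \emph{assignment} is a set of literals. A literal is
true if it is in the set, and false if its complement is. A body is true
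if all its literals are true, and false if one of them is false. A set
$X$ of atoms is \emph{unfounded} if every rule external for $X$ has a
false body.
\begin{description}
\item[(P1)] If $B(r)$ is true, make $H(r)$ true.
\item[(P2)] If $H(r)$ is false and all literals of $B(r)$ other than
$\ell\in B(r)$ are true, make $\ell$ false.
\item[(P3)] If $H(r)$ is true and all other rules with this head have
false bodies, make all literals of $B(r)$ true.
\item[(P4)] If $X$ is unfounded, make all its atoms false.
\end{description}
In particular, (P4) falsifies every atom without a defining rule. An
assignment is \emph{closed} if these rules add nothing to it, and has a
\emph{conflict} if it contains complementary literals.

\begin{definition}[Search tree]
A \emph{search tree} for $(\Pi,\lambda)$ is a finite binary tree in which
each inner node branches on an atom $a$, with outgoing edges labeled by
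the \emph{decisions} $a$ and $\neg a$. The assignment at a node is the
closure of $\lambda$ and the decisions above it. It must have a conflict
exactly when the node is a leaf.
\end{definition}

Each of (P1)--(P4) is a sequence of unit propagations in $\Delta(\Pi)$.
So, if $\Delta(\Pi)$ has $v$ variables, each leaf yields a clause of
negated decisions in $O(v)$ resolution steps. Resolving along a search
tree with $k$ leaves gives
\begin{equation}\label{eq:tree}
\res(\Pi,\lambda)=O(kv).
\end{equation}

\section{Dynamic Pruning}\label{sec:pruning}

In this section, we consider solvers that use magic atoms only to confine
the search to the relevant part of the program. Fix $\p$, $\Q$ and any
SIPS, and let $G=\gr(\p)$ and $D=\gr(\DMS(\Q,\p))$.

\begin{definition}[Relevant branching]
A search tree for $(D,\lambda)$ has \emph{relevant branching} if each
inner node branches on an ordinary atom that is covered by a magic atom
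true at that node.
\end{definition}

\begin{example}
Suppose that a solver branches only on unassigned atoms of rules whose
positive body is already true. The possibly-true literals of DLV are
chosen in this way \cite{flp}. Such a rule is a modified rule, since a
magic rule with a true body has no unassigned atom. Its guard is true and
covers its head. Its negated atoms are covered by true magic atoms, by
Proposition~\ref{prop:shape} and (P1). Hence the branching is relevant.
\hfill$\Box$
\end{example}

To compare propagation in $G$ and in $D$, we use a three-valued version
of the magic variant of \cite{af}.

\begin{definition}[Partial magic variant]
Let $I$ be an assignment for $G$ without conflict. Let $\Sure(I)$ be the
least set of magic atoms that contains the seed and is closed under the
magic rules whose ordinary atoms are all true in $I$. Define $\Poss(I)$
likewise, using the magic rules with no ordinary atom false in $I$. The
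assignment $I^*$ for $D$ is given as follows.
\begin{itemize}
\item A magic atom is true if it is in $\Sure(I)$, and false if it is not
in $\Poss(I)$.
\item An ordinary atom is true if it is true in $I$ and covered by an
atom of $\Sure(I)$. It is false if it is false in $I$ or covered by no
atom of $\Poss(I)$.
\end{itemize}
\end{definition}

We omit the argument $I$ when it is clear. Since $\Sure\subseteq\Poss$,
the assignment $I^*$ has no conflict.

\begin{lemma}\label{lem:bodies}
Let $\rho\in D$ have guard $m$, and let $B$ be the set of its ordinary
body literals.
\begin{enumerate}
\item[(a)] If $m\in\Sure$ and the positive atoms of $B$ are true in $I$,
then every atom of $B$ is covered by $\Sure$.
\item[(b)] If $m\in\Poss$ and no positive atom of $B$ is false in $I$,
then every atom of $B$ is covered by $\Poss$, and every literal of $B$
true in $I^*$ is true in $I$.
\item[(c)] $B(\rho)$ is true in $I^*$ if and only if $m\in\Sure$ and $B$
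is true in $I$.
\item[(d)] If $m\in\Poss$ and $B$ is not false in $I$, then $B(\rho)$ is
not false in $I^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
The covering claims follow from Proposition~\ref{prop:shape}(2). An
ordinary atom true in $I^*$ is true in $I$. An atom covered by $\Poss$ is
false in $I^*$ exactly when it is false in $I$. These two observations
give the rest of (b), and also (d). An atom covered by $\Sure$ has the
same value in $I$ and $I^*$, so (a) gives the ``if'' part of (c). The
``only if'' part follows from (b).
\qed
\end{proof}

\begin{lemma}\label{lem:closed}
If $I$ is closed for $G$ and has no conflict, then $I^*$ is closed for
$D$.
\end{lemma}
\begin{proof}
We check the four rules, using the notation and the items of
Lemma~\ref{lem:bodies}. The seed is true in $I^*$.

\smallskip\noindent\textbf{(P1)}
Let $B(\rho)$ be true in $I^*$. By (c), $m\in\Sure$ and $B$ is true in
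$I$. If $\rho$ is a magic rule, its head is in $\Sure$. Otherwise its
head is true in $I$ and covered by $m$. In both cases the head is true in
$I^*$.

\smallskip\noindent\textbf{(P2)}
Let $H(\rho)$ be false in $I^*$, and let all body literals other than
$\ell$ be true in $I^*$. Suppose that $\ell$ is not false in $I^*$. Then
$m\in\Poss$, and no positive atom of $B$ is false in $I$. If $\rho$ were
a magic rule, its head would be in $\Poss$ and hence not false. So
$\rho=r^m$ for some $r\in G$. Its head is covered by $\Poss$ and is
therefore false in $I$. By (b), the literals of $B$ other than $\ell$ are
true in $I$.

If $\ell=m$, then (P1) gives a conflict in $I$. Otherwise $m\in\Sure$,
and $\ell$ is false in $I$ by (P2). A positive $\ell$ is then false in
$I^*$ by definition, and a negative $\ell$ is false in $I^*$ by (a). Each
case is a contradiction.

\smallskip\noindent\textbf{(P3)}
It suffices to show that each atom true in $I^*$ has a rule with a true
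body, or two rules with non-false bodies. For a magic atom, the first
alternative holds by (c). An ordinary atom true in $I^*$ is true in $I$
and covered by some $m\in\Sure$. By (P3) and (P4), one of the
alternatives holds for it in $G$ and $I$. By (c) and (d), the same
alternative holds for the corresponding rules $r^m$ in $I^*$.

\smallskip\noindent\textbf{(P4)}
Let $Z$ be the least set of atoms that contains $H(\rho)$ whenever
$\rho\in D$, $B(\rho)$ is not false in $I^*$, and $B^+(\rho)\subseteq Z$.
An unfounded set is disjoint from $Z$, since none of its atoms can be the
first to enter $Z$. So it suffices to show that $Z$ contains every atom
not false in $I^*$. Define $Y$ in the same way from $G$ and $I$. The
complement of $Y$ is unfounded, so $Y$ contains every ordinary atom not
false in $I$.

Call an ordinary atom \emph{good} if it is in $Z$ or is covered by no
atom of $Z\cap\Poss$. We claim:
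\begin{quote}
$(*)$ If $\rho$ has its guard in $Z\cap\Poss$, $B$ is not false in $I$,
and the positive atoms of $B$ are good, then $H(\rho)\in Z$.
\end{quote}
By (d), $B(\rho)$ is not false in $I^*$. Take $a_1,\dots,a_k$ as in
Proposition~\ref{prop:shape}(2), and assume $a_1,\dots,a_{i-1}\in Z$. The
magic rule for $a_i$ has its body in $B(\rho)\cap Z$, so its head is in
$Z\cap\Poss$. As $a_i$ is good, $a_i\in Z$. Thus $B^+(\rho)\subseteq Z$,
which proves $(*)$.

Every $a\in Y$ is good, by induction on the construction of $Y$. Indeed,
if $r$ puts $a$ into $Y$ and $m\in Z\cap\Poss$ covers $a$, then $(*)$
applies to $r^m$. Next, $\Poss\subseteq Z$ by induction on the
construction of $\Poss$: the seed is in $Z$, and $(*)$ applies to each
magic rule used, because its ordinary atoms are in $Y$. Finally, an
ordinary atom not false in $I^*$ is in $Y$ and covered by $\Poss$, so it
is in $Z$.
\qed
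\end{proof}

We can now transfer a whole search from $D$ to $G$.

\begin{theorem}\label{thm:pruning}
Let $\p$ be a normal program, $\Q$ a ground query, and
$\lambda\in\{\Q,\neg\Q\}$. For any SIPS, every search tree with relevant
branching for $(\gr(\DMS(\Q,\p)),\lambda)$ can be truncated to a search
tree for $(\gr(\p),\lambda)$.
\end{theorem}
\begin{proof}
Consider a branch with decisions $\lambda_1,\dots,\lambda_k$. Let $I_i$
and $J_i$ be the closures of $\{\lambda,\lambda_1,\dots,\lambda_i\}$ in
$G$ and $D$, respectively. We show by induction that $J_i\subseteq I_i^*$
as long as $I_i$ has no conflict.

The atom of $\lambda$ is covered by the seed. For $1\le h\le i$, the atom
of $\lambda_h$ is covered by a magic atom true in
$J_{h-1}\subseteq I_{h-1}^*$. That magic atom belongs to
$\Sure(I_{h-1})\subseteq\Sure(I_i)$. Hence $I_i^*$ contains
$\lambda,\lambda_1,\dots,\lambda_i$, and Lemma~\ref{lem:closed} gives
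$J_i\subseteq I_i^*$.

Since $J_k$ has a conflict, $I_k$ must have one too. Cut each branch at
its first conflict in $G$.
\qed
\end{proof}

For such solvers, the rewriting may guide the heuristic to a small tree,
but a tree at least as small already exists for the original program.

\section{Magic Sets for Switching Networks}\label{sec:networks}

We now allow the solver to reason freely about magic atoms. We first
introduce the program used throughout this section, then relate \DMS\ to
the reversal of its input, and finally prove the exponential separations.

\subsection{Applying \DMS\ to a Reachability Program}

The program is a variant of the \emph{Related} benchmark of \cite{af}, in
which several arcs may depend on the same choice.

\begin{definition}[Network]
A \emph{network} $N$ is a finite directed acyclic graph without isolated
nodes, with a start node $s$ and a goal node $t\neq s$. Each arc
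$(u,L,v)$ is labeled by a set $L$ of at most six \emph{switch atoms}, of
the form $\on(x)$ or $\off(x)$. Parallel arcs with different labels are
allowed. The size $|N|$ is the number of nodes and arcs.

A \emph{setting} selects one of $\on(x)$ and $\off(x)$ for each switch
$x$ occurring in $N$. It \emph{opens} the arcs whose labels it contains.
The network is \emph{total} if every setting opens a path from $s$ to
$t$.
\end{definition}

Let $\p_{net}$ be the following program, where the last rule is present
for all $i,k\ge 0$ with $i+k\le 6$:
\[
\begin{array}{l}
\tt on(V)\derives sw(V),\ \naf off(V).\\
\tt off(V)\derives sw(V),\ \naf on(V).\\
\tt reach(X)\derives goal(X).\\
\tt reach(X)\derives arc_{i,k}(X,V_1,\dots,V_i,W_1,\dots,W_k,Y),\\
\qquad\qquad\quad\tt on(V_1),\dots,on(V_i),\ off(W_1),\dots,off(W_k),\ reach(Y).
\end{array}
\]
This program is super-consistent. Given any facts, add $\on(x)$ for each
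switch $x$ for which neither atom is a fact, and close under the rules
for $\tt reach$. The result is an answer set.

A network is encoded by $\mathtt{goal}(t)$ and one fact for each switch
and each arc. The query $\mathtt{reach}(s)$ is a cautious consequence
exactly when the network is total. We fix the SIPS in which, in each rule
body, the EDB atom comes first, the switch atoms follow and are mutually
incomparable, and $\tt reach(Y)$ comes last. All bindings are passed, so
all IDB arguments are bound.

Write $r_v$ for $\mathtt{reach}(v)$ and $m_v$ for its magic atom. For a
switch atom $\ell$, write $\bar\ell$ for the other atom of the same
switch, and $m_\ell$ for the magic atom of $\ell$. The original ground
program $G(N)$ consists of
\[
r_t.\qquad r_u\derives L,\ r_v.\qquad \ell\derives\naf\bar\ell.
\]
Here $(u,L,v)$ ranges over the arcs and $\ell$ over the switch atoms. The
rewritten ground program $D(N)$ consists of
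\begin{align}
&m_s.\qquad m_v\derives m_u,\ L.\qquad
 \ell\derives m_\ell,\ \naf\bar\ell.\label{eq:forward}\\
&m_\ell\derives m_u.\quad(\text{for }\ell\in L)\qquad
 m_\ell\derives m_{\bar\ell}.\label{eq:switch}\\
&r_t\derives m_t.\qquad r_u\derives m_u,\ L,\ r_v.\label{eq:backward}
\end{align}
For a total network, we compare
\[
\plain(N)=\res(G(N),\neg r_s)\qquad\text{and}\qquad
\magic(N)=\res(D(N),\neg r_s).
\]
Both clause sets have $O(|N|)$ variables, so both costs are at most
$2^{O(|N|)}$.

\subsection{Reversal Results}

\begin{definition}[Reversal, anchored network]
The \emph{reversal} $N^R$ of $N$ is obtained by reversing all arcs and
exchanging the start and the goal. A network is \emph{anchored} if every
switch occurs on an arc leaving its start node.
\end{definition}

Reversal preserves size and totality. Let $R(N)$ be the program formed by
the rules (\ref{eq:forward}) with the guards $m_\ell$ erased. This is
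$G(N^R)$ with each $r_v$ renamed to $m_v$. Therefore
\[
\plain(N^R)=\res(R(N),\neg m_t).
\]
We use the same rule variables for (\ref{eq:forward}) and for $R(N)$.

\begin{lemma}\label{lem:rev-lower}
If $N$ is total and anchored, then $\plain(N^R)\le\magic(N)+3$.
\end{lemma}
\begin{proof}
Substitute true for each $m_\ell$ and false for each $r_v$. The body of
each rule in (\ref{eq:switch}) and (\ref{eq:backward}) then simplifies to
a single atom or a truth value, which we substitute for the variable of
that rule. Leave all other variables unchanged. We claim that the image
of each clause of $\Delta(D(N))\cup\{\neg r_s\}$ is valid or contains a
clause of $\Delta(R(N))\cup\{\neg m_t,m_s\}$.

The assumption becomes true. The rule clauses of (\ref{eq:forward})
become true or become rule clauses of $R(N)$. Those of (\ref{eq:switch})
and (\ref{eq:backward}) become valid, with one exception: the clause
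$\neg\beta\vee r_t$ of the rule $r_t\derives m_t$ becomes $\neg m_t$. The
support clauses of $r_v$ and $m_\ell$ become true. The other support
clauses are those of $R(N)$.

Consider the loop clause of $X$ and $a$. If $a$ is some $r_v$, it becomes
true. Otherwise there are three cases.
\begin{itemize}
\item $X$ contains no $m_\ell$. Let $X'$ be the set of atoms of $R(N)$ in
$X$. Every rule of $R(N)$ external for $X'$ corresponds to a rule of
$D(N)$ external for $X$. So the image contains the loop clause of $X'$
and $a$.
\item $X$ contains some $m_\ell$ but not $m_{\bar\ell}$. Then
$m_\ell\derives m_{\bar\ell}$ is external, and the image is true.
\item $X$ contains both $m_\ell$ and $m_{\bar\ell}$ for some $\ell$. As
$N$ is anchored, one of them heads a rule with body $m_s$. If
$m_s\notin X$, this rule is external and the image contains $m_s$. If
$m_s\in X$, the seed is external, and its variable is a unit clause of
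$\Delta(R(N))$.
\end{itemize}
Now apply Proposition~\ref{prop:subst}. The extra clause $m_s$ is derived
from the seed in three lines.
\qed
\end{proof}

\begin{lemma}\label{lem:rev-upper}
If $N$ is total and anchored, then $\magic(N)\le\plain(N^R)+O(|N|)$.
\end{lemma}
\begin{proof}
As $N$ is anchored, all unit clauses $m_\ell$ follow from the seed and
(\ref{eq:switch}) in $O(|N|)$ steps. Every clause of $\Delta(R(N))$ is in
$\Delta(D(N))$, except for one rule clause per switch atom $\ell$. That
clause is obtained by resolving with $m_\ell$. It remains to derive
$\neg m_t$.

In topological order, we derive $\neg m_v\vee\neg r_v$, or a subclause of
it, for each node $v$. For $v=s$, we have the assumption. Let $v\ne s$.
For each arc $e=(u,L,v)$, its rule in (\ref{eq:backward}) and the clause
for $u$ give
\[
\neg m_u\vee\bigvee_{\ell\in L}\neg\ell\vee\neg r_v .
\]
If $\beta_e$ is the variable of the rule $m_v\derives m_u,L$, its rule
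clauses then give $\neg\beta_e\vee\neg r_v$. Resolving these clauses with
the support clause of $m_v$ gives the clause for $v$. This takes $O(1)$
steps per node and arc. Finally, the clause for $t$ and the rule
$r_t\derives m_t$ give $\neg m_t$.
\qed
\end{proof}

The two lemmas together determine the cost of the rewritten program.

\begin{theorem}\label{thm:reversal}
For $\p_{net}$ with the SIPS fixed above, every total anchored network
$N$ satisfies
\[
\plain(N^R)-3\;\le\;\magic(N)\;\le\;\plain(N^R)+O(|N|).
\]
\end{theorem}

In particular, consider the total networks $N$ for which both $N$ and
$N^R$ are anchored. On this class, reversal is a size-preserving
bijection that exchanges $\plain$ and $\magic$, up to an additive linear
term. Each gain of \DMS\ in the class is thus paired with a corresponding
loss.

\subsection{Separation Results}

We now show that these gains and losses can be as large as the number of
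variables permits. The construction relies on two published results.

Consider a bipartite graph with ordered sides $u_1,\dots,u_n$ and
$v_1,\dots,v_n$. A matching is \emph{monotone} if it has no edges
$u_iv_k$ and $u_{i'}v_{k'}$ with $i<i'$ and $k>k'$. The first result
refines the monotone expanders of Bourgain and Yehudayoff \cite{by}.

\begin{proposition}[{\cite[Theorem~2]{dsw}}]\label{prop:expander}
There is $\varepsilon>0$ such that, for infinitely many $n$, some union
of three monotone matchings has the following property. Every
$S\subseteq\{u_1,\dots,u_n\}$ with $|S|\le n/2$ has at least
$(1+\varepsilon)|S|$ neighbors.
\end{proposition}

The \emph{Tseitin formula} \cite{tseitin} of a connected graph with one
marked vertex has a variable for each edge. For each vertex $w$, it says
that the variables of the edges at $w$ sum to $1$ modulo $2$ if $w$ is
marked, and to $0$ otherwise. Each such equation is written with one
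clause for each assignment to these edges that violates it. Adding all
equations gives $0=1$, so the formula is unsatisfiable. The second result
is Urquhart's lower bound \cite{urquhart}, in the form given by the width
method.

\begin{proposition}[\cite{bw}]\label{prop:tseitin}
Consider a family of connected graphs of bounded degree with $k$
vertices. Suppose that $\Omega(k)$ edges leave each set of between $k/3$
and $2k/3$ vertices. Then resolution refutations of their Tseitin
formulas have length $2^{\Omega(k)}$.
\end{proposition}

Take a graph from Proposition~\ref{prop:expander} with $n\ge2$. Add,
where missing, the edges of the Hamiltonian cycle
$u_1v_1u_2v_2\cdots u_nv_nu_1$, and mark $u_1$. Call the result $H_n$.
The cycle is the union of the monotone matchings $\{u_iv_i\mid i\le n\}$,
$\{u_{i+1}v_i\mid i<n\}$ and $\{u_1v_n\}$. So the edges of $H_n$ can be
partitioned into six monotone matchings, some possibly empty. Number the
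edges $x_1,\dots,x_M$ matching by matching, and within each matching in
the order of their endpoints. We have $2n\le M\le 6n$, and we use the
edges as switches.

\begin{definition}[The network $N_n$]
The nodes of $N_n$ are the start $s=(0,0)$, the pairs $(i,b)$ with
$1\le i\le M$ and $b\in\{0,1\}$, a junction $j$, and the goal $t$. There
are two kinds of arcs.
\begin{itemize}
\item \emph{Counter arcs.} For $1\le i\le M$, each node $(i-1,b)$ has an
arc labeled $\{\off(x_i)\}$ to $(i,b)$ and an arc labeled $\{\on(x_i)\}$
to $(i,1-b)$. Both nodes $(M,b)$ have an arc with empty label to $j$.
\item \emph{Test arcs.} For each vertex $w$ of $H_n$ and each assignment
to the edges at $w$ that violates the equation of $w$, there is an arc
from $j$ to $t$. Its label is that assignment, with $\on$ for $1$ and
$\off$ for $0$.
\end{itemize}
\end{definition}

The network computes the parity of the switches, forgets it, and then
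looks for a violated equation. It has size $\Theta(n)$, and it is total
because some equation is always violated. Intuitively, the atoms $r_v$ of
the counter describe what lies ahead, so they are all equivalent and of
no use to the solver. Its magic atoms describe what lies behind, and so
they name the parities of the prefixes of $x_1,\dots,x_M$.

\begin{lemma}\label{lem:hard}
$\plain(N_n)=2^{\Omega(n)}$ and $\magic(N_n^R)=2^{\Omega(n)}$.
\end{lemma}
\begin{proof}
We first check that Proposition~\ref{prop:tseitin} applies to $H_n$,
which is connected and has degree at most six. Let $W$ be a set of
between $2n/3$ and $4n/3$ vertices, left by $\kappa$ edges. Put
$A=\{i\mid u_i\in W\}$ and $B=\{i\mid v_i\in W\}$. Complementing $W$ if
necessary, assume $|A|\le n/2$. The edges $u_iv_i$ give
$\kappa\ge|B|-|A|$, and expansion gives
$\kappa\ge(1+\varepsilon)|A|-|B|$. Hence $|A|\le2\kappa/\varepsilon$ and
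$|W|\le2|A|+\kappa\le(1+4/\varepsilon)\kappa$. So $\kappa=\Omega(n)$.

Apply the following substitution to $\Delta(G(N_n))\cup\{\neg r_s\}$.
Replace $\on(x)$ and the variable of its rule by $x$. Replace $\off(x)$
and the variable of its rule by $\neg x$. Make $r_t$ and the variable of
its fact true. Make all other $r_v$ and the variables of all arc rules
false.

For a test arc, the clause
$\beta\vee\bigvee_{\ell\in L}\neg\ell\vee\neg r_t$ becomes a clause of
the Tseitin formula. For a counter arc, the corresponding clause contains
$\neg r_v$ with $v\ne t$ and becomes true. The assumption and all other
rule clauses become valid. A support or loop clause for $a=r_v$ with
$v\neq t$ becomes true. If $a$ is $r_t$ or a switch atom, its rule has no
positive body and is external for every set containing $a$. The clause
then contains $\neg a$ and a variable with the same image as $a$, so it
becomes valid. Propositions~\ref{prop:subst} and~\ref{prop:tseitin} now
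give the first bound.

Every switch occurs on a test arc, so $N_n^R$ is anchored. By
Lemma~\ref{lem:rev-lower}, $\magic(N_n^R)\ge\plain(N_n)-3$.
\qed
\end{proof}

For the upper bounds, we arrange the argument in steps of constant size.
The \emph{local facts} of $(\Pi,\lambda)$ are $\lambda$, the implication
$B(r)\to H(r)$ for each rule $r$, and the implication
$a\to\bigvee_{H(r)=a}B(r)$ for each atom $a$ with at most two defining
rules. Bodies are read as conjunctions.

Let $c$ be a constant and $\Phi$ a set of formulas. A \emph{$c$-chain
over $\Phi$} is a sequence of formulas, each on at most $c$ atoms, whose
first member is valid. Each later member must follow from its predecessor
together with at most $c$ \emph{side premises} from $\Phi$.

\begin{lemma}\label{lem:chains}
Let $c$ be a constant, and let the bodies of $\Pi$ have at most $c$
literals. Suppose there is a $c$-chain over the local facts of
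$(\Pi,\lambda)$. Suppose that a second $c$-chain, over the local facts
and the members of the first, ends in an unsatisfiable formula. If the
chains have $k\ge2$ members in total, then:
\begin{enumerate}
\item $\Delta(\Pi)\cup\{\lambda\}$ has a refutation of length $O(k)$ and
width $O(1)$ that uses no loop clause;
\item $(\Pi,\lambda)$ has a search tree of depth $O(\log k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each local fact follows from $O(1)$ clauses of bounded width, taken from
the assumption and the rule and support clauses. Write each member of a
chain as a set of clauses on its own atoms. Each step is then an
entailment between clause sets on $O(1)$ variables. Resolution derives a
subclause of every entailed non-valid clause, here in $O(1)$ lines of
width $O(1)$. This proves item~1.

For item 2, we can evaluate any member or side premise by $O(1)$
decisions, reusing decisions already made on the branch. The second chain
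begins with a true member and ends with a false one. Binary search finds,
with $O(\log k)$ decisions, a true member followed by a false one.
Evaluate the side premises of that step. One of them is false. If it
belongs to the first chain, repeat the binary search on the part of that
chain that ends with it. In either case the decisions falsify a local
fact. They then contradict $\lambda$, or give a conflict by (P1) or (P4).
Cut each branch at its first conflict.
\qed
\end{proof}

\begin{lemma}\label{lem:easy}
Both $(D(N_n),\neg r_s)$ and $(R(N_n),\neg m_t)$ satisfy the hypothesis
of Lemma~\ref{lem:chains}, with $k=O(n)$ and $c$ independent of $n$.
\end{lemma}
\begin{proof}
We treat both programs together. Text in square brackets applies only to
$D(N_n)$. Let $p_i$ be the atom $m_{(i,1)}$ for $i\ge1$, and let $p_0$ be
the constant false.

\smallskip\noindent\textbf{First chain.}
It consists of the constant true followed by $A_0,\dots,A_{M+1}$. The
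formula $A_0$ says that $m_s$ holds [and $r_s$ does not]. The formula
$A_{M+1}$ says that $m_j$ holds [and $r_j$ does not]. For $1\le i\le M$,
the formula $A_i$ says:
\begin{itemize}
\item exactly one of $\on(x_i)$ and $\off(x_i)$ holds;
\item $m_v$ holds for exactly one $v\in\{(i,0),(i,1)\}$ [and $r_v$ is
false for this $v$];
\item $p_i=p_{i-1}\oplus\on(x_i)$.
\end{itemize}
The formula $A_0$ follows from the fact $m_s$ [and the assumption].

Assume $A_{i-1}$ with $1\le i\le M$, and let $u$ be the node of level
$i-1$ with $m_u$ true. [The rules (\ref{eq:switch}) make the magic atoms
of $\on(x_i)$ and $\off(x_i)$ true.] Each of these two switch atoms has a
single rule, and their local facts imply that exactly one of them holds.
So exactly one arc from $u$ is open, say to $v$. Each node of level $i$
has at most two incoming arcs. The local facts therefore make $m_v$ true
and the other $m$-atom of level $i$ false, which gives the equation for
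$p_i$. [The rule of the open arc in (\ref{eq:backward}) gives $\neg r_v$,
since $r_u$ is false.] Thus $A_i$ follows. In the same way, $A_{M+1}$
follows from $A_M$ and the rules of the two arcs into $j$. Each step uses
$O(1)$ local facts.

\smallskip\noindent\textbf{Vertex equations.}
Let $w$ be a vertex of $H_n$, and read its equation in the atoms
$\on(x_i)$. This equation follows from $A_{M+1}$, the at most six
formulas $A_i$ for the edges at $w$, and $O(1)$ local facts. Indeed, if
it fails, one of the at most $32$ test arcs of $w$ is open, and $m_j$
gives $m_t$. In $R(N_n)$, this contradicts the assumption. In $D(N_n)$,
the rules (\ref{eq:backward}) give $r_t$ and then $r_j$, contradicting
$A_{M+1}$.

\smallskip\noindent\textbf{Second chain.}
List the vertices as
\[
(w_1,\dots,w_{2n})=(u_1,\dots,u_n,v_n,\dots,v_1),
\]
and let $W_q=\{w_1,\dots,w_q\}$. For $q\le n$, the edges leaving $W_q$
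are those with an endpoint among $u_1,\dots,u_q$. For $q\ge n$, they are
those with an endpoint among $v_1,\dots,v_{2n-q}$. By monotonicity, they
form an initial segment of each of the six matchings.

Let the edges of matching $h$ be numbered from $a_h+1$ onward. Let its
initial segment for $W_q$ end at index $b_h(q)$, with $b_h(q)=a_h$ if the
segment is empty. For $0\le q\le2n$, define
\[
C_q:\qquad\bigoplus_{h=1}^{6}\bigl(p_{a_h}\oplus p_{b_h(q)}\bigr)=
\begin{cases}0&\text{if }q=0,\\ 1&\text{if }q\ge1.\end{cases}
\]
Each $C_q$ has at most twelve atoms. No edge leaves $W_0$ or $W_{2n}$, so
$C_0$ is valid and $C_{2n}$ is unsatisfiable.

If $w_q$ has no edge in matching $h$, then $b_h(q)=b_h(q-1)$. If it has
the edge $x_i$ there, then $\{b_h(q-1),b_h(q)\}=\{i-1,i\}$. By $A_i$, the
$h$-th summand then changes by $\on(x_i)$. Hence the left-hand sides of
$C_{q-1}$ and $C_q$ differ by the sum of the edges at $w_q$. By the
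equation of $w_q$, this sum is $1$ for $q=1$ and $0$ otherwise. So $C_q$
follows from $C_{q-1}$ and $O(1)$ permitted side premises.
\qed
\end{proof}

The last lemma shows that the separations do not rely on redundant arcs
or, in the case of the loss, on any rule being switched off.

\begin{lemma}\label{lem:essential}
Deleting any arc of $N_n$ or $N_n^R$ destroys totality. Every magic atom
occurring in $D(N_n^R)$ is true in every answer set of $D(N_n^R)$.
\end{lemma}
\begin{proof}
For the first claim, it suffices to consider $N_n$. Each setting opens
exactly one path from $s$ to $j$, and each counter arc is on this path
for some setting. Now take a test arc of a vertex $w$, and set the edges
at $w$ according to its label. The remaining equations form a parity
system on $H_n-w$. Their right-hand sides sum to $0$, because the
equation of $w$ is violated. Since $H_n$ is Hamiltonian, $H_n-w$ is
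connected. The system can therefore be solved along a spanning tree, with
all other edges set to $0$. The resulting setting opens no other test
arc.

In $D(N_n^R)$, the seed is $m_t$. As $N_n^R$ is anchored, every answer
set contains all $m_\ell$ and so determines a setting. Some test arc is
open, so the answer set contains $m_j$, and hence both $m_{(M,b)}$. In
$N_n$, each node of level $i-1$ has an open arc to level $i$. By downward
induction, all magic atoms of the counter are true.
\qed
\end{proof}

Combining Lemmas~\ref{lem:hard}--\ref{lem:essential} with
(\ref{eq:tree}) and the general bound $2^{O(|N|)}$ gives the main result.

\begin{theorem}\label{thm:separation}
Consider the super-consistent normal program $\p_{net}$ with the SIPS
fixed above. For infinitely many $n$, there is a total network $N_n$ of
size $\Theta(n)$ such that
\[
\begin{array}{l@{\qquad}l}
\plain(N_n)=2^{\Theta(n)}, & \magic(N_n)=O(n),\\[1mm]
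\plain(N_n^R)=O(n), & \magic(N_n^R)=2^{\Theta(n)}.
\end{array}
\]
In the two easy cases, the refutations can be chosen of constant width,
and there are search trees of polynomial size. In the two hard cases,
every search tree has $2^{\Omega(n)}$ leaves. Deleting any arc of either
network changes the cautious answer, and every magic atom of $D(N_n^R)$
is true in all its answer sets.
\end{theorem}

The loss has a simple explanation. The counter of $N_n^R$ is always
relevant, but only because some equation is always violated. The solver
must establish this before it can rely on the guarded rules of the
counter, and those are the rules that made it easy to establish.

The theorem also separates dynamic from static magic sets, in both
directions. Change the SIPS so that switch atoms no longer precede
$\tt reach(Y)$. Then the arc rules in (\ref{eq:forward}) become
$m_v\derives m_u$. On $N_n$ and $N_n^R$, all magic atoms now follow from
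the seed alone, and evaluating them gives back the original ground
program.

\section{Conclusion}\label{sec:conclusion}

We have studied how Dynamic Magic Sets change the cost of an optimal
search. On one super-consistent program with one SIPS, the rewriting can
move the resolution cost between linear and $2^{\Theta(n)}$ in either
direction, and on anchored networks it acts like a reversal of the input.
The trade-off anticipated in \cite{af} thus involves more than the size
of the ground program, which grows here only by a constant factor. For
normal programs, backtracking with relevant branching never improves on
the best search tree for the original program. By
Theorems~\ref{thm:pruning} and~\ref{thm:separation}, it needs
$2^{\Omega(n)}$ leaves even on the easy program $D(N_n)$.

These results do not contradict the measurements in \cite{af,afgl}, which
concern a particular heuristic and particular inputs. Our bounds are
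asymptotic, and the lower bounds do not cover solvers that add parity
reasoning or introduce new variables. We leave open whether
Theorem~\ref{thm:pruning} extends to disjunctive programs, and whether
Theorem~\ref{thm:reversal} extends to cyclic networks.

The closest earlier work is that of J\"arvisalo and Oikarinen \cite{jo}.
They showed that redundant rules can act as Tseitin's extension
variables, so that adding or removing them can change the length of ASP
tableau proofs exponentially. Our gain uses that mechanism. The
differences are that the helpful atoms are generated by a fixed optimizer
from an input without redundant arcs, that the loss occurs without any
rule being removed or switched off, and that the exponent is linear in
the input size. J\"arvisalo, Junttila and Niemel\"a \cite{jjn} proved
that top-down restrictions on branching can be exponentially costly for
Boolean circuits. Jansen et al.\ \cite{jansen} track relevance inside a
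solver instead of rewriting the program, an approach that
Theorem~\ref{thm:pruning} supports. Three further ideas are borrowed.
That magic predicates of right-linear rules compute forward reachability
is classical \cite{nrsu}. The vertex order in Lemma~\ref{lem:easy} is the
one used for book embeddings of monotone expanders \cite{dsw}. The binary
search in Lemma~\ref{lem:chains} comes from the games of Pudl\'ak and
Buss \cite{pb}.

\begin{thebibliography}{99}

\bibitem{af}
Alviano, M., Faber, W.:
Dynamic magic sets for super-consistent answer set programs.
arXiv:1011.4377 (2010)

\bibitem{afgl}
Alviano, M., Faber, W., Greco, G., Leone, N.:
Magic sets for disjunctive Datalog programs.
Artificial Intelligence \textbf{187--188} (2012) 156--192

\bibitem{bmsu}
Bancilhon, F., Maier, D., Sagiv, Y., Ullman, J.D.:
Magic sets and other strange ways to implement logic programs.
In: Proc.\ PODS (1986)

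\bibitem{bw}
Ben-Sasson, E., Wigderson, A.:
Short proofs are narrow---resolution made simple.
Journal of the ACM \textbf{48}(2) (2001) 149--169

\bibitem{by}
Bourgain, J., Yehudayoff, A.:
Expansion in $\mathrm{SL}_2(\mathbb{R})$ and monotone expanders.
Geometric and Functional Analysis \textbf{23} (2013) 1--41

\bibitem{dsw}
Dujmovi\'c, V., Sidiropoulos, A., Wood, D.R.:
Layouts of expander graphs.
Chicago Journal of Theoretical Computer Science (2016).
Numbering as in arXiv:1501.05020

\bibitem{flp}
Faber, W., Leone, N., Pfeifer, G.:
Experimenting with heuristics for answer set programming.
In: Proc.\ IJCAI (2001)

\bibitem{gks}
Gebser, M., Kaufmann, B., Schaub, T.:
Conflict-driven answer set solving: From theory to practice.
Artificial Intelligence \textbf{187--188} (2012) 52--89

\bibitem{gs}
Gebser, M., Schaub, T.:
Tableau calculi for answer set programming.
In: Proc.\ ICLP (2006)

\bibitem{jansen}
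Jansen, J., Bogaerts, B., Devriendt, J., Janssens, G., Denecker, M.:
Relevance for SAT(ID).
In: Proc.\ IJCAI (2016)

\bibitem{jjn}
J\"arvisalo, M., Junttila, T., Niemel\"a, I.:
Unrestricted vs restricted cut in a tableau method for Boolean circuits.
Annals of Mathematics and Artificial Intelligence \textbf{44}(4) (2005)
373--399

\bibitem{jo}
J\"arvisalo, M., Oikarinen, E.:
Extended ASP tableaux and rule redundancy in normal logic programs.
Theory and Practice of Logic Programming \textbf{8}(5--6) (2008) 691--716

\bibitem{lee}
Lee, J.:
A model-theoretic counterpart of loop formulas.
In: Proc.\ IJCAI (2005)

\bibitem{lz}
Lin, F., Zhao, Y.:
ASSAT: Computing answer sets of a logic program by SAT solvers.
Artificial Intelligence \textbf{157} (2004) 115--137

\bibitem{nrsu}
Naughton, J.F., Ramakrishnan, R., Sagiv, Y., Ullman, J.D.:
Efficient evaluation of right-, left-, and multi-linear rules.
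In: Proc.\ SIGMOD (1989)

\bibitem{pb}
Pudl\'ak, P., Buss, S.R.:
How to lie without being (easily) convicted and the lengths of proofs in
propositional calculus.
In: Proc.\ CSL (1994)

\bibitem{sns}
Simons, P., Niemel\"a, I., Soininen, T.:
Extending and implementing the stable model semantics.
Artificial Intelligence \textbf{138} (2002) 181--234

\bibitem{tseitin}
Tseitin, G.S.:
On the complexity of derivation in propositional calculus.
In: Studies in Constructive Mathematics and Mathematical Logic, Part II
(1968)

\bibitem{urquhart}
Urquhart, A.:
Hard examples for resolution.
Journal of the ACM \textbf{34}(1) (1987) 209--219

\end{thebibliography}

\end{document}
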